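# Minimal sample sizes for Gaussian high-dimensional correlation tests: an exact one-spike formula and a sharp two-thirds law

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yata and Aoshima determined a sample size $C$ at which their test of correlation between a scalar and a high-dimensional vector has prespecified size and power. We ask how far $C$ can be reduced. We consider Gaussian data whose covariance matrix $\Sigma$ has given eigenvalues and unknown eigenvectors, under the condition $\lambda_{\max}(\Sigma)^2/\mathrm{tr}(\Sigma^2)\to0$. We show that every test needs asymptotically at least an explicit constant times $C^{2/3}$ observations, and that the constant is attained by some spectra. When exactly one eigenvalue reaches the target signal strength and the next is not too close to that strength, we determine the minimal sample size up to a factor $1+o(1)$. The formula holds below, at and above the threshold where the spike becomes detectable. We also give a condition on a general spectrum under which $C$ is asymptotically minimal.

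*Keywords:* HDLSS; Maximin power; Phase transition; Sample size determination; Spiked model.

## 1. Introduction

In high-dimension, low-sample-size (HDLSS) studies, variables are cheap and observations are expensive, so one wants to know the fewest observations that a given inference requires. Yata and Aoshima [17] introduced the extended cross-data-matrix (ECDM) test for the correlation between a scalar and a $p$-vector, together with a sample size that controls both error probabilities. Yata and Aoshima [18] extended the test to two vectors. These results give sufficient sample sizes.

As for necessary sample sizes, Verzelen and Villers [14] and Ingster et al. [7] obtained detection bounds for Gaussian regression, and Laurent et al. [9] treated Gaussian means with known unequal variances. Ramdas et al. [13] gave a lower bound, up to a constant, for cross-covariances with identity marginal covariances and $p=O(n)$. Onatski et al. [11] and Perry et al. [12] studied the detection of a spike below the threshold of Baik et al. [3]. Recently, Wang [16] found maximin powers for two-sample mean tests when the shift is orthogonal to unknown principal directions. Our alternatives have no restriction on their direction. Instead, positive semidefiniteness of the joint covariance matrix forces part of the signal onto the large eigenvalues. We compute the exact value of this constraint to a statistician who does not know the eigenvectors.

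Let $(x_j^T,y_j)^T$, $j=1,\dots,n$, be i.i.d. Gaussian vectors with unknown mean. Here $x_j$ has covariance matrix $\Sigma$, the scalar $y_j$ has unknown variance $\sigma_*^2>0$, and $\mathrm{Cov}(x_j,y_j)=\sigma$. Let $\lambda_1\ge\dots\ge\lambda_p\ge\lambda_{p+1}=0$, where the first $p$ terms are the eigenvalues of $\Sigma$. For a prespecified $\Delta_L>0$, write
$$\kappa=\Delta_L\,\mathrm{tr}(\Sigma),\qquad \tau=\mathrm{tr}(\Sigma^2).$$
The problem of [17, Section 3] is to test
$$H_0:\sigma=0\quad\text{vs.}\quad H_1:\|\sigma\|^2/\sigma_*^2\ge\kappa \tag{1}$$
with size $\alpha$ and power $1-\beta$, for fixed $\alpha,\beta\in(0,1/2)$. To first order, the sample size given there is
$$C=(z_\alpha+z_\beta)\sqrt{2\tau}/\kappa,$$
where $\Phi(z_\alpha)=1-\alpha$ and $\Phi$ is the standard normal c.d.f. All limits are taken as $p\to\infty$. We always assume the following:

**(A-i)** $\lambda_1^2/\tau\to0$.

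**(A-ii)** $\kappa\le\lambda_1$.

**Remark 1.** (A-i) is equivalent to the condition $\mathrm{tr}(\Sigma^4)/\tau^2\to0$ of [17]. It defines the non-strongly spiked model of Aoshima and Yata [1]. (A-ii) says that $H_1$ is not empty. Together they imply $C\to\infty$.

Since $C$ depends on $\Sigma$ only through its eigenvalues, we compare it with the best sample size that can be assigned to those eigenvalues. Fix the eigenvalues and let the eigenvectors be arbitrary. Define
$$\pi_n=\sup_{\psi}\inf_{H_1}E(\psi),\qquad n_*=\min\{n:\pi_n\ge1-\beta\},$$
where $\psi$ ranges over all randomized tests with $\sup_{H_0}E(\psi)\le\alpha$. Note that $\pi_n$ is nondecreasing in $n$. Lower bounds on $n_*$ also apply to the non-Gaussian model of [17], which contains ours.

Let
$$k=\#\{i:\lambda_i\ge\kappa\},\qquad d=\kappa-\lambda_{k+1},\qquad \tau_k=\sum_{i\le k}\lambda_i^2 .$$
Because $\sigma\sigma^T\le\sigma_*^2\Sigma$, the eigendirections with $i>k$ contribute at most $\lambda_{k+1}$ to $\|\sigma\|^2/\sigma_*^2$. Under $H_1$, at least $d$ must therefore come from the first $k$ directions. We use two further assumptions where stated:

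**(A-iii)** $\tau_k/\tau\to0$.

**(A-iv)** $\lambda_k/d=o(C)$.

**Remark 2.** By (A-i), (A-iii) holds when $k$ is bounded, and (A-iv) holds when $\limsup\lambda_{k+1}/\kappa<1$.

We use one result from [17, Theorem 2.1 and Remark 5]. The ECDM statistic $\widehat T$ is a function of the $y_j$ and the inner products $x_i^Tx_j$. If $n\to\infty$ and $n\|\sigma\|^2/\sigma_*^2=O(\sqrt\tau)$, then under (A-i)
$$\frac{n(\widehat T-\|\sigma\|^2)}{\sigma_*^2\sqrt{2\tau}}\Rightarrow N(0,1). \tag{2}$$

In Section 2, we bound $\pi_n$ and construct tests that attain the bounds when $k=1$. In Section 3, we derive the minimal sample sizes and the two-thirds law, and discuss data-driven sample sizes. Section 4 gives an example. The proofs are in the Appendix.

## 2. Maximin power of correlation tests

Throughout this section, we suppose that
$$n\to\infty,\qquad n=O(C),\qquad s_n=\lambda_k\sqrt{n/\tau}\to s\in[0,\infty]. \tag{3}$$
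Under (A-iii), $s=1$ is the threshold at which a spike of size $\lambda_k$ separates from the bulk of the sample eigenvalues. Let $q=\max(1-s^{-2},0)$ and $\Psi(t)=\Phi(t-z_{\alpha/2})+\Phi(-t-z_{\alpha/2})$. For $0<n<\tau/\lambda_k^2$, let
$$b(n)=\frac{n}{\sqrt{2\tau}}\Big(\kappa^2+d^2\frac{n\lambda_k^2}{\tau-n\lambda_k^2}\Big)^{1/2}. \tag{4}$$

### 2.1. Bounds for all tests

**Theorem 2.1.** *Assume (A-i), (A-ii) and (3).*

*(i) Suppose that $s<1$ and $b(n)\to b$. If $s>0$, assume also (A-iii). Then $\limsup\pi_n\le\Phi(b-z_\alpha)$.*

*(ii) Suppose that $s\ge1$, $n=o(C)$, $nd/\lambda_k\to h<\infty$ and (A-iii) holds. Then $\limsup\pi_n\le\Psi(\sqrt{hq})$.*

*(iii) If $n=o(C)$ and $\liminf\tau_k/\tau>0$, then $\pi_n\to\alpha$.*

**Remark 3.** The term $\kappa^2$ in (4) gives the power of the ECDM test. The second term is the additional information in a spike that has not yet separated from the bulk. It diverges at the threshold.

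### 2.2. Tests that attain the bounds

Let $k=1$, $X=(x_1,\dots,x_n)^T$ and $y=(y_1,\dots,y_n)^T$. Given $y$, choose an orthonormal basis $v_0,\dots,v_{n-2}$ of the orthogonal complement of $\mathbf 1=(1,\dots,1)^T$, with $v_0$ in the direction of $y-\bar y\mathbf 1$. Put $e_i=X^Tv_i$. Given $y$, the $e_i$ are independent and
$$e_0\sim N(\mu,\Omega),\quad e_i\sim N(0,\Omega)\ (i\ge1),\qquad \mu=\frac{\|y-\bar y\mathbf 1\|}{\sigma_*^2}\sigma,\quad \Omega=\Sigma-\frac{\sigma\sigma^T}{\sigma_*^2}.$$
Let $m=\lceil\sqrt n\,\rceil$ and $N=n-2-m$, and let $D$ be the $N\times p$ matrix with rows $e_{m+1}^T,\dots,e_{n-2}^T$. For a matrix $A$ computed from $D$, we
$$\text{reject }H_0\iff 1+\#\{1\le i\le m: e_i^TAe_i\ge e_0^TAe_0\}\le\alpha(m+1). \tag{5}$$
By exchangeability, this test has size at most $\alpha$ for every $\Sigma$. Wang [16] uses the same calibration by reserved contrasts.

Let
$$\varphi_s(x)=\frac1{1+s^2-s\min(x,2)},\qquad W_D=\frac{DD^T-\mathrm{tr}(\Sigma)I}{\sqrt{N\tau}},$$
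and let $u$ be a leading unit eigenvector of $DD^T$. We use the matrices
$$A_1=\kappa I+\frac{d\lambda_1}{\tau}D^T\varphi_{s_n}(W_D)D,\qquad A_2=\frac{D^Tuu^TD}{N\lambda_1^2}+\frac{I}{n^{1/4}\sqrt\tau}.$$

**Theorem 2.2.** *Assume (A-i), (A-ii), (3) and $k=1$.*

*(i) If $s<1$ and $b(n)\to b$, the test (5) with $A_1$ has $\liminf\inf_{H_1}\mathrm{power}\ge\Phi(b-z_\alpha)$.*

*(ii) If $s>1$, $nd/\lambda_1\to h\in(0,\infty]$ and (A-iv) holds, the test (5) with $A_2$ has $\liminf\inf_{H_1}\mathrm{power}\ge\Psi(\sqrt{hq})$.*

Since $\pi_n\ge\alpha$ always, the bounds in Theorem 2.1 (i) and (ii) are the limits of $\pi_n$ when $k=1$.

## 3. Minimal sample size for prespecified size and power

### 3.1. Exact sample sizes

We first give a condition under which $C$ cannot be improved.

**Theorem 3.1.** *Assume (A-i) and (A-ii). If $\lambda_k^2=o(\kappa\sqrt\tau)$, then $n_*/C\to1$.*

The condition concerns only the smallest eigenvalue that reaches $\kappa$. It holds, for instance, when the eigenvalues are bounded and $\kappa$ is bounded away from zero.

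Let $\delta>0$ solve $\Psi(\delta)=1-\beta$. Let $n_0$ be the unique root in $(0,\tau/\lambda_k^2)$ of $b(n_0)=z_\alpha+z_\beta$, that is, of
$$n_0^2\Big(1+\frac{d^2}{\kappa^2}\,\frac{n_0\lambda_k^2}{\tau-n_0\lambda_k^2}\Big)=C^2. \tag{6}$$
Define
$$C_\dagger=n_0+\delta^2\lambda_k/d .$$

**Theorem 3.2.** *Under (A-i) to (A-iv), $\liminf n_*/C_\dagger\ge1$. If in addition $k=1$, then $n_*/C_\dagger\to1$.*

**Remark 4.** If $k=1$ and $\tau/\lambda_1^2=o(C)$, the theorem reads
$$n_*\sim\frac{\mathrm{tr}(\Sigma^2)}{\lambda_1^2}+\frac{\delta^2\lambda_1}{\kappa-\lambda_2}.$$
The first term is the number of observations needed for the spike to emerge, and does not depend on $\alpha$ or $\beta$. The second is the cost of testing a single squared correlation of size $d/\lambda_1$. At this sample size, the power of the ECDM test on the boundary of $H_1$ tends to $\alpha$, by [17, Theorem 2.2].

### 3.2. The two-thirds law

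The next result gives the largest possible improvement on $C$. It places no restriction on $k$ or on the gaps between eigenvalues.

**Theorem 3.3.** *Under (A-i) and (A-ii),*
$$\liminf\frac{n_*}{C^{2/3}}\ge\frac32\Big(\frac{\delta^2}{z_\alpha+z_\beta}\Big)^{2/3}. \tag{7}$$
*The ratio converges to the right-hand side when $\kappa\to\infty$, $\kappa=o(\sqrt p)$, $\lambda_1=(2p\kappa/\delta^2)^{1/3}$ and $\lambda_2=\dots=\lambda_p=1$.*

The extremal spectra satisfy all the assumptions of [17, Theorem 3.1].

### 3.3. Data-driven sample sizes

The two-stage procedure of [17] estimates $C$ from a pilot sample and is valid without knowledge of the eigenvalues. A procedure with that range of validity cannot have its sample size concentrate below $C$. This follows from the classical Gaussian mixture argument; see Ingster and Suslina [6].

**Proposition 3.1.** *Assume (A-i) and (A-ii) for $\Sigma$. Let $P_0$ be the centered Gaussian null distribution with covariance matrix $\Sigma$ and $\sigma_*=1$. Consider a sequential test with sample size $N'$ and asymptotic size at most $\alpha$ under $P_0$. Suppose that its asymptotic power is at least $1-\beta$ along every sequence of Gaussian distributions whose covariance matrices $\Sigma'$ satisfy (A-i) and $\|\sigma\|^2/\sigma_*^2\ge\Delta_L\mathrm{tr}(\Sigma')$. Then $\limsup P_0(N'\le cC)<1$ for every $c\in(0,1)$.*

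Thus planning a study of size $C_\dagger$ requires prior information on the eigenvalues, although the size of the test (5) does not.

## 4. An example

We take $\alpha=0.05$, $\beta=0.1$ and $\Delta_L=5/p$, as in the simulations of [17, Section 3.3]. Let $\lambda_1=p^a$ with $0<a<1/2$, and $\lambda_2=\dots=\lambda_p=1$. Then $\kappa\to5$, $d\to4$ and $\delta^2\approx10.51$. For every such $a$, $C\approx0.83\,p^{1/2}$. Theorem 3.2 gives the following first-order values, with rounded constants.

| $a$ | $(0,1/4)$ | $1/4$ | $(1/4,1/3)$ | $1/3$ | $(1/3,1/2)$ |
|---|---|---|---|---|---|
| $n_*$ | $0.83\,p^{1/2}$ | $0.59\,p^{1/2}$ | $p^{1-2a}$ | $3.63\,p^{1/3}$ | $2.63\,p^{a}$ |

For these error rates, the bound (7) is about $3.52\,C^{2/3}$.

**Remark 5.** The results are asymptotic, and $3.52\,C^{2/3}$ is smaller than $C$ only when $C$ exceeds about 44. The improved tests are analyzed only for Gaussian data. For $k\ge2$, we obtain the exact value of $n_*$ only under the condition of Theorem 3.1.

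## Appendix A.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms of a matrix. Two sequences of measures are called *close* if their total variation distance tends to zero. We pass to subsequences whenever limits of deterministic quantities are needed.

Let $\Lambda_0$ be a positive diagonal matrix with $\tau_0=\mathrm{tr}(\Lambda_0^2)$. Let $X_0$ have $n$ independent $N(0,\Lambda_0)$ rows, and put $G_0=X_0X_0^T$. Whenever $G_0$ appears, we assume
$$n\to\infty,\qquad n\|\Lambda_0\|^2/\tau_0\to0. \tag{A.1}$$
The order of $\Lambda_0$ then eventually exceeds $n$, so the law of $G_0$ is equivalent to Lebesgue measure on the positive definite matrices. The vectors $\xi,\zeta\sim N(0,I_n)$ are independent of each other and of $X_0$.

When $n$ is of order $\sqrt p$, the Gaussian orthogonal ensemble does not approximate $G_0$ in total variation; see Brennan et al. [5]. Lemma A.3 takes the place of that approximation. Lemma A.1 is a standard second moment argument, and Lemma A.2 uses Stein's method as in Nourdin and Peccati [10].

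**Lemma A.1.** *Let $P$ be close to a measure with density $L$ with respect to $Q$, where $\limsup E_Q(L^2)\le e^v$. Suppose that $Y\Rightarrow N(0,v)$ under $Q$ and $Y\Rightarrow N(v,v)$ under $P$. Then*
$$\lim_{M\to\infty}\limsup E_Q\{L-\min(e^{Y-v/2},M)\}^2=0 .$$
*Any test with $E_Q(\psi)\le\alpha+o(1)$ has $\limsup E_P(\psi)\le\Phi(\sqrt v-z_\alpha)$.*

*Proof of Lemma A.1.* Let $f(t)=e^{t-v/2}$, $f_M=\min(f,M)$ and $Z\sim N(0,v)$. Expanding the square bounds the upper limit by
$$e^v-2E\{f(Z)f_M(Z)\}+E\{f_M(Z)^2\}=E\{f(Z)-f_M(Z)\}^2,$$
which tends to zero as $M\to\infty$. For any $U\ge0$ and $K\ge0$,
$$E_Q(\psi U)\le KE_Q(\psi)+E_Q(U-K)_+ . \tag{A.2}$$
Take $U=f_M(Y)$ and $K=f(\sqrt v z_\alpha)$, pass to the limit, and let $M\to\infty$. ∎

**Lemma A.2.** *Let $g$ be a standard normal vector, $B\ne0$ a symmetric matrix, and $\Pi$ an orthogonal projection of rank at most $n$. Put $F=(g^TBg-\mathrm{tr}B)/(\sqrt2\|B\|_F)$, and let $Z\sim N(0,1)$ be independent of $g$. The total variation distance between $(\Pi g,F)$ and $(\Pi g,Z)$ is $O(\sqrt n\|B\|/\|B\|_F)$.*

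*Proof of Lemma A.2.* Normalize so that $2\|B\|_F^2=1$. We may assume $\sqrt n\|B\|\le1$. For a continuous $\psi$ with values in $[0,1]$, Stein's equation $f'(t,x)-xf(t,x)=\psi(t,x)-E\psi(t,Z)$ has a solution with $|f|\le2$ and $|f'|\le2$, where the derivative is in $x$.

Let $\Pi'=I-\Pi$. Gaussian integration by parts along the range of $\Pi'$ gives
$$E[\{g^T\Pi'Bg-\mathrm{tr}(\Pi'B)\}f(\Pi g,F)]=E[2\|\Pi'Bg\|^2f'(\Pi g,F)].$$
Hence the distance is at most
$$2E\big|1-2\|\Pi'Bg\|^2\big|+2E|g^T\Pi Bg-\mathrm{tr}(\Pi B)|.$$
The variable $2\|\Pi'Bg\|^2$ has mean $1-2\|\Pi B\|_F^2$ and variance at most $4\|B\|^2$. The last quadratic form has variance at most $2\|\Pi B\|_F^2$. Since $\|\Pi B\|_F^2\le n\|B\|^2$, the result follows. ∎

**Lemma A.3.** *Let $e\in\mathbb R^n$ be a unit vector and $a\ge0$.*

*(i) Suppose that $a/\sqrt{2\tau_0}\to c<\infty$. Put $F=(e^TG_0e-\mathrm{tr}\Lambda_0)/\sqrt{2\tau_0}$. Uniformly over $0\le\psi\le1$,*
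$$\big|E\psi(G_0+aee^T)-E\{\psi(G_0)\min(\exp(cF-c^2/2),M)\}\big|\le\epsilon_M+o(1),$$
*where $\epsilon_M\to0$ as $M\to\infty$. If $c=0$, the laws of $G_0+aee^T$ and $G_0$ are close.*

*(ii) Let $\Lambda_1$ be diagonal with $\Lambda_0\le\Lambda_1\le(1+\eta)\Lambda_0$ and $\mathrm{tr}\Lambda_1=\mathrm{tr}\Lambda_0+a$. Obtain $\widetilde X$ from $X_0$ by replacing the component $X_0^Te$ with an independent $N(0,\Lambda_1)$ vector. If $\sqrt n\eta\to0$, the laws of $G_0+aee^T$ and $\widetilde X\widetilde X^T$ are close. If $\sqrt n\eta=O(1)$, the first is contiguous to the second.*

*Proof of Lemma A.3.* Rotate $e$ to the first coordinate vector, and condition on the matrix $X_-$ of the other rows. If the first row is $x\sim N(0,\Lambda_i)$, $i=0,1$, the remaining Gram entries are $X_-x$ and $\|x\|^2$. By Lemma A.2 and (A.1), their law is close, uniformly in $X_-$, to
$$N(0,X_-\Lambda_iX_-^T)\otimes N(\mathrm{tr}\Lambda_i,\,2\mathrm{tr}(\Lambda_i^2)).$$
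Adding $aee^T$ shifts the last coordinate by $a$. The likelihood ratio of a normal shift gives (i).

In (ii), the two approximating $n$-variate normal laws have the same mean. The eigenvalues of the second covariance matrix relative to the first lie in $[1,(1+\eta)^2]$. So the $\chi^2$ divergence of the first law from the second is at most $\exp\{O(n\eta^2)\}-1$. Both assertions follow. ∎

**Lemma A.4.** *Let $g_i$ $(i\in\mathcal I)$ be further independent $N(0,I_n)$ vectors. Let $w,w_i\ge0$ satisfy $\rho=\sum_iw_i\to0$ and $w+\rho\le1$. With independent uniform signs in $\theta_i=\pm\sqrt{w_i}$, put*
$$y=\sqrt w\,\xi+\sum_{i\in\mathcal I}\theta_ig_i+\sqrt{1-w-\rho}\,\zeta .$$
*Let $\ell\ge0$, and suppose that*
$$\frac{n\ell^2}{\tau_0}\to0,\qquad\frac{n^{3/2}\ell\|\Lambda_0\|}{\tau_0}\to0,\qquad\frac{n^2}2\Big(\sum_iw_i^2+\frac{\ell^2w^2}{\tau_0}\Big)\to v<\infty .$$
*Let $Q$ be the law under which $y$, $(g_i)$ and $G_0$ are independent. Then the law of $(y,(g_i),G_0+\ell\xi\xi^T)$ is close to a measure whose density $L$ with respect to $Q$ satisfies $\limsup E_Q(L^2)\le e^v$. If $w=0$, the same holds for $(y,(g_i))$ alone, with no condition on $\ell$ or $\Lambda_0$.*

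*Proof of Lemma A.4.* Discard the event $\|\xi\|^2>n+n^{2/3}$, whose probability tends to zero. Given $\xi$, apply Lemma A.3 (ii) with $a=\ell\|\xi\|^2$ and $\Lambda_1=\Lambda_0+a\Lambda_0^2/\tau_0$. By Jensen's inequality, it suffices to bound the second moment when $\widetilde X$ itself is observed.

The column of $\widetilde X$ corresponding to an entry $\lambda$ of $\Lambda_0$ has covariance matrix $\lambda(I+\ell\lambda\xi\xi^T/\tau_0)$. For two retained values $\xi,\xi'$, the inner product of the likelihood ratios of $\widetilde X$ is therefore
$$\prod_\lambda\{1-\ell^2\lambda^2(\xi^T\xi')^2/\tau_0^2\}^{-1/2}\le\exp\Big\{(1+o(1))\frac{\ell^2(\xi^T\xi')^2}{2\tau_0}\Big\}. \tag{A.3}$$

Take two independent sign vectors $\theta,\theta'$, and put $r=\theta^T\theta'$. For one row of $(y,(g_i))$, the product of the two densities divided by the standard normal density has integral $(1-r)^{-1}$. After normalization, it is a centered normal density with covariance matrix $I+O(\sqrt\rho)$ in operator norm. Given $(y,(g_i))$ and $\theta$,
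$$\xi\sim N\Big(\frac{\sqrt w}{1-\rho}\Big(y-\sum_i\theta_ig_i\Big),\ \Big(1-\frac w{1-\rho}\Big)I\Big),$$
and $\xi'$ is drawn independently in the same way with $\theta'$. Under the normalized law, the $n$ coordinate pairs of $(\xi,\xi')$ are thus i.i.d. normal with variances $1+o(1)$ and covariance $w(1+o(1))$, uniformly in the signs.

Given a retained $\xi'$, the variable $\xi^T\xi'$ is normal with mean between $0$ and $nw(1+o(1))$ and variance $O(n)$. Integrating the right-hand side of (A.3) gives
$$E_Q(L^2)\le\exp\{n^2\ell^2w^2/(2\tau_0)+o(1)\}\,E(1-r)^{-n}.$$
Eventually $|r|\le\rho\le1/2$, so $(1-r)^{-n}\le e^{nr+nr^2}$. The variable $r$ is sub-Gaussian with parameter $V=\sum w_i^2=O(n^{-2})$. For conjugate exponents $t,t'$, Hölder's inequality gives
$$E(1-r)^{-n}\le e^{tn^2V/2}(1-2t'nV)^{-1/(2t')}.$$
Pass to the limit and let $t\downarrow1$. The last assertion uses only this final bound. ∎

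Let $\mu_0$ be the semicircle law on $[-2,2]$. For $s<1$, the coefficients of $\varphi_s$ in the orthonormal polynomials of $\mu_0$ are $1,s,s^2,\dots$. Hence
$$\int\varphi_s\,d\mu_0=1,\qquad\int x\varphi_s\,d\mu_0=s,\qquad\int\varphi_s^2\,d\mu_0=\frac1{1-s^2}. \tag{A.4}$$
Let $G=G_0+\ell\xi\xi^T$, and suppose that $\tilde s=\ell\sqrt{n/\tau_0}\to s\in[0,\infty]$. Put
$$W_0=\frac{G_0-\mathrm{tr}(\Lambda_0)I}{\sqrt{n\tau_0}},\qquad W=W_0+\frac{\tilde s}n\xi\xi^T.$$
Let $\gamma_1>\dots>\gamma_n$ be the eigenvalues of $W$. We write $\xi_j$ for the coordinates of $\xi$ in the corresponding eigenbasis, and likewise for other vectors in $\mathbb R^n$.

The law of $(G,\xi)$ is invariant under simultaneous rotation. So, *given $G$, the law of $\xi$ is invariant under sign changes of the $\xi_j$*. Also, for a fixed symmetric matrix $B$,
$$E\,\mathrm{tr}(W_0B)=0,\qquad\mathrm{Var}\{\mathrm{tr}(W_0B)\}=2\|B\|_F^2/n. \tag{A.5}$$

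The facts in the next lemma are known under other conditions [2, 4, 15]. We prove them under (A.1).

**Lemma A.5.** *The following hold in probability.*

*(i) The empirical spectral distribution of $W_0$ tends to $\mu_0$, and $\lambda_{\max}(W_0)\le2+o_P(1)$.*

*(ii) If $s<\infty$, the measure with masses $\xi_j^2/n$ at the points $\gamma_j$ tends weakly to $\mu_s$. Here $\mu_s$ is $\varphi_s\,d\mu_0$ plus, when $s>1$, an atom of mass $q$ at $s+1/s$. Also $n^{-1}\sum_j(\gamma_j^2-9)_+\to0$.*

*(iii) If $s<1$, then $\gamma_1\le2+o_P(1)$. If $s>1$, then $\xi_1^2/n\to q$ and $(\gamma_1-\gamma_2)/\tilde s$ stays bounded away from zero.*

*Proof of Lemma A.5.* Write $W_0=\sum_ic_i(g_ig_i^T-I)$ with independent standard normal $g_i$. Then $\sum c_i^2=1/n$ and $n\max c_i\to0$. For $\mathrm{Im}\,\omega>0$, let $R=(W_0-\omega I)^{-1}$, $m_n=\mathrm{tr}(R)/n$ and $V=\sum c_i^2g_ig_i^T$. Integration by parts gives
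$$1+\omega E(m_n)=-E\{m_n\mathrm{tr}(RV)+\mathrm{tr}(R^2V)/n\}.$$
We have $E\,\mathrm{tr}V=1$ and $nE\|V-I/n\|_F^2=n^2(n+1)\sum c_i^4\to0$. The Gaussian Poincaré inequality gives $\mathrm{Var}(m_n)=O(n^{-2})$. Thus $m_n$ converges to the root $m_0$ of $m_0^2+\omega m_0+1=0$ in the upper half-plane, which is the Stieltjes transform of $\mu_0$.

Let $g,g'$ be standard normal vectors and $Z\sim N(0,1)$, all independent. Apply Slepian's inequality, over unit vectors $u,v$, to the processes
$$u^TX_0v+Z\|\Lambda_0^{1/2}v\|\qquad\text{and}\qquad\|\Lambda_0^{1/2}v\|\,g^Tu+g'^T\Lambda_0^{1/2}v.$$
They have equal variances, and the first has larger covariances. Restricting to $Z\ge0$ gives
$$P(\|X_0\|>x)\le2P\Big(\max_v\{\|g\|\|\Lambda_0^{1/2}v\|+g'^T\Lambda_0^{1/2}v\}>x\Big). \tag{A.6}$$
Take $t=\sqrt{n/\tau_0}$. By the Cauchy–Schwarz inequality, the square of the maximum is at most
$$\|g\|^2/t+g'^T\Lambda_0(I-t\Lambda_0)^{-1}g'=\mathrm{tr}\Lambda_0+(2+o_P(1))\sqrt{n\tau_0}.$$
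This proves (i).

By independence, $\xi^TR\xi/n\to m_0$. By the Sherman–Morrison formula, the Stieltjes transform of the measure in (ii) tends to $m_0/(1+sm_0)$, and inversion gives $\mu_s$. Next, $E\,\mathrm{tr}(W_0^2)/n\to1=\int x^2d\mu_0$. Together with (i), this gives the last assertion of (ii) for $W_0$. It extends to $W$ by the Hoffman–Wielandt inequality.

For $s<1$ and fixed $x>2$, the quantity $\tilde s\,\xi^T(xI-W_0)^{-1}\xi/n$ has a limit less than one, so $\gamma_1<x$ with probability tending to one. For $s>1$, interlacing gives $\gamma_2\le2+o_P(1)$. If $s$ is finite, the atom of $\mu_s$ must then be carried by $\gamma_1$. If $s=\infty$, use
$$\tilde s(1+o_P(1))=\xi^TW\xi/\|\xi\|^2\le\gamma_1\le\lambda_{\max}(W_0)+\tilde s\,\xi_1^2/n. \qquad ∎$$

**Lemma A.6.** *Suppose that $0<s<1$ and $n\|\Lambda_0\|=O(\sqrt{\tau_0})$. Let $\xi'$ be a conditionally independent copy of $\xi$ given $G$. Then, in probability,*
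$$\frac1n\sum_j\xi_j^4\to\frac3{1-s^2},\qquad\frac1n\sum_j\xi_j^2\xi_j'^2\to\frac1{1-s^2}.$$

*Proof of Lemma A.6.* Let $P$ be the law of $(\xi,G)$. Define $\widetilde P$ by the replacement in Lemma A.3 (ii), with $e=\xi/\|\xi\|$, $a=\ell\|\xi\|^2$ and $\Lambda_1=\Lambda_0(I-t\Lambda_0)^{-1}$. Here $t\in(0,1/\|\Lambda_0\|)$ is chosen to give the required trace. Then $t\le a/\tau_0$. When $\|\xi\|^2\sim n$, it follows that $t\|\Lambda_0\|=O(n^{-1/2})$ and $t\sim a/\tau_0$. Hence $P$ is contiguous to $\widetilde P$, and $\varrho=dP/d\widetilde P$ is tight under $P$.

Let $\bar\varrho(G)$ be the ratio of the marginal densities. The ratio of the two laws of $(G,\xi,\xi')$ is $\varrho(\xi,G)\varrho(\xi',G)/\bar\varrho(G)$. It is also tight under the first law, since $P(\bar\varrho<\epsilon)\le\epsilon$. So the laws of the triples are contiguous.

By Lemma A.5, there are events of $P$-probability tending to one on which the spectral distribution of $W$ tends to $\mu_0$, $\gamma_1\le2+o(1)$, and $\|\xi\|^2\sim\|\xi'\|^2\sim n$. It suffices to prove the assertions under $\widetilde P$, conditionally on such values of $G$, $\|\xi\|$ and $\|\xi'\|$.

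Under this conditioning, $e$ has density on the sphere proportional to $\exp(te^TGe/2)$. Equivalently, the density is proportional to $\exp(ns'e^TWe/2)$, where $s'\to s$. Choose $c_0$ so that $\Gamma=(c_0I-s'W)^{-1}$ is positive definite with trace $n$. By (A.4) and monotonicity, $c_0\to1+s^2>2s$. Thus $\|\Gamma\|=O(1)$ and $\mathrm{tr}(\Gamma^2)/n\to1/(1-s^2)$.

We now use the angular Gaussian envelope of Kent et al. [8]. If $g\sim N(0,\Gamma)$, its direction has density proportional to $x^{-n/2}$, where $x=e^T\Gamma^{-1}e$. Our density is proportional to $\exp(-nx/2)$. Their ratio is proportional to
$$\exp\{-n(x-1-\log x)/2\}\le1 .$$
At $e=g/\|g\|$ we have $x=g^T\Gamma^{-1}g/\|g\|^2=1+O_P(n^{-1/2})$. So the mean of the last display is bounded away from zero. The law of $e$ is therefore at most a constant times the law of $g/\|g\|$.

The same holds independently for $\xi'$, with a vector $g'$ whose covariance matrix differs from $\Gamma$ by $o(1)$ in norm. The two limits hold for $(g,g')$ by Chebyshev's inequality, and $\|g\|^2/n$ and $\|g'\|^2/n$ tend to one. This completes the proof. ∎

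*Proof of Theorem 2.1.* Take zero means, $\sigma_*=1$ and Haar-distributed eigenvectors. Let $g_i\in\mathbb R^n$ be the standardized population principal component scores. We use alternatives
$$y=\sum_i\theta_ig_i+(1-\|\theta\|^2)^{1/2}\varepsilon,\qquad\|\theta\|\le1,\qquad\sum_i\lambda_i\theta_i^2=\kappa,$$
where $\varepsilon$ is an independent standard normal vector. These have $\|\sigma\|^2=\kappa$. By Haar invariance, the conditional law of $X$ given $y$ and $XX^T=\sum\lambda_ig_ig_i^T$ does not depend on $\theta$. So it suffices to consider tests of $(XX^T,y)$. Write $\ell=\lambda_k$ and $\xi=g_k$.

*Part (i) with $s=0$.* Choose $K\to\infty$ with $Ks_n\to0$, and let $\mathcal I=\{i<k:\lambda_i>K\kappa\}$. Let $\Lambda_0$ consist of the positive eigenvalues with indices outside $\mathcal I\cup\{k\}$. Put $\tau'=\tau-\ell^2\sim\tau$.

If $\tau_0/\tau$ has a positive limit, take
$$w_i=\kappa\lambda_i/\tau'\quad(i\in\mathcal I),\qquad w=\kappa\tau_0/(\ell\tau').$$
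Then $\ell w+\sum\lambda_iw_i=\kappa$, $\rho\le(\tau'-\tau_0)/(K\tau')$ and $w\le\tau_0/\tau'$, so the weights are admissible. Since $\|\Lambda_0\|\le K\kappa\le K\ell$ and $n\kappa=O(\sqrt\tau)$, both (A.1) and the conditions of Lemma A.4 hold, with $v=b^2$. With all weights zero, the same lemma shows that the null law is close to $Q$.

If $\tau_0/\tau\to0$, take $w=0$ and $w_i=\kappa\lambda_i/(\tau'-\tau_0)$. The last assertion of Lemma A.4 applies with $v=b^2$. The other scores are independent of $(y,(g_i)_{i\in\mathcal I})$, so $Q$ may be taken to be the null law.

In both cases, (2) shows that $Y=bn\widehat T/\sqrt{2\tau}$ satisfies the conditions of Lemma A.1. This gives the bound.

*Part (iii).* If $s=0$, use the preceding case with $b=0$. Otherwise $\kappa/\ell\to0$. Take $w_i=\kappa\lambda_i/\tau_k$ for $i\le k$. Then $\rho\le\kappa/\ell\to0$ and $n^2\sum w_i^2\to0$. The last assertion of Lemma A.4 shows that the alternative and null laws are close.

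*The remaining cases.* Now $s>0$, so $\kappa/\ell\to0$. Put $\lambda=\lambda_{k+1}$ and $\zeta=g_{k+1}$. Let $\Lambda_0$ consist of the positive eigenvalues with $i>k+1$. By (A-iii), $\tau_0\sim\tau$, and $n\|\Lambda_0\|\le n\kappa=O(\sqrt{\tau_0})$. We use the alternative
$$y=\sqrt w\,\xi+\sqrt{1-w}\,\zeta,\qquad w=d/(\ell-\lambda)\sim d/\ell, \tag{A.7}$$
for which $\ell w+\lambda(1-w)=\kappa$. The scores with $i<k$ are independent randomization and can be dropped.

Let $P_0,P_1$ be the laws of $(G+\lambda\zeta\zeta^T,y)$, and let $Q_0,Q_1$ be the laws of $(G,y)$. The index $0$ means that $y$ is an independent standard normal vector, and the index $1$ means (A.7). By Lemma A.4, with $\lambda$ in place of $\ell$ and zero weights, $P_0$ and $Q_0$ are close. Thus any level $\alpha$ test has $E_{Q_0}(\psi)\le\alpha+o(1)$.

*Part (i) with $0<s<1$.* Let $nd/\sqrt{2\tau}\to c_1$ and $n\lambda/\sqrt{2\tau}\to c_2$. Then $nw^2s^2/2\to c_1^2$. Put $v=c_1^2/(1-s^2)$ and, in the eigenbasis of $W$,
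$$Y_1=\frac1{\sqrt{2n}}\sum_j\gamma_j(y_j^2-1),\qquad Y_2=\frac w2\sum_j\{\varphi_s(\gamma_j)-1\}(y_j^2-1).$$
Under $Q_0$, Lemma A.5, (A.4) and the conditional Lindeberg theorem show that $(Y_1,Y_2)$ is asymptotically centered normal, with variances $1$ and $v$ and covariance $c_1$.

Under $Q_1$, substitute (A.7) in $Y_2$. The conditional mean given $(G,\xi)$ is
$$\frac{w^2}2\sum_j\{\varphi_s(\gamma_j)-1\}(\xi_j^2-1)\to v.$$
The cross term has conditional variance $O_P(nw^3)\to0$. Hence $Y_2\Rightarrow N(v,v)$ under $Q_1$.

Restrict $Q_1$ to the event that $|\|\xi\|^2-n|\le n^{2/3}$ and $\sum\xi_j^4\le4n/(1-s^2)$. Its probability tends to one by Lemma A.6. Let $L$ be the resulting density with respect to $Q_0$. The event is invariant under sign changes of the $\xi_j$. By sign symmetry and Mehler's formula, $E_{Q_0}(L^2)$ is the expectation, on this event for both $\xi$ and $\xi'$, of
$$\prod_j\frac1{\sqrt{1-w^2}}\exp\Big\{-\frac{w^2(\xi_j^2+\xi_j'^2)}{2(1-w^2)}\Big\}\cosh\Big(\frac{w\xi_j\xi_j'}{1-w^2}\Big)\le\exp\Big\{\frac{w^2}2\Big(\sum_j\xi_j^2\xi_j'^2-n\Big)+o(1)\Big\}.$$
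The right-hand side is bounded on the event, and tends to $e^v$ by Lemma A.6. So Lemma A.1 applies to $Q_1$, $Q_0$ and $Y_2$.

We next restore the term $\lambda\zeta\zeta^T$. Given $(\xi,\zeta)$, apply Lemma A.3 (i) with $e=\zeta/\|\zeta\|$ and $c=c_2$. Here $F=\sqrt{n/2}\,e^TW_0e$. Under (A.7), $\|yy^T/n-ee^T\|_F\to0$ in probability. By (A.5), it follows that $y^TW_0y/\sqrt{2n}=F+o_P(1)$. Also $\mathrm{tr}W=O_P(1)$ and $\tilde s(y^T\xi)^2/(n\sqrt{2n})\to c_1$. Thus $F=Y_1-c_1+o_P(1)$ under $Q_1$, and
$$E_{P_1}(\psi)\le E_{Q_1}\big[\psi\min\{e^{c_2(Y_1-c_1)-c_2^2/2},M\}\big]+\epsilon_M+o(1).$$

Now apply the first assertion of Lemma A.1, with a second truncation level. For each $\epsilon>0$, we obtain $E_{P_1}(\psi)\le E_{Q_0}(\psi U)+\epsilon+o(1)$, where $U$ is a bounded continuous function of $(Y_1,Y_2)$ with
$$0\le U\le\exp\{Y_2+c_2Y_1-(v+2c_1c_2+c_2^2)/2\}.$$
The limiting variance of $Y_2+c_2Y_1$ under $Q_0$ is
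$$v+2c_1c_2+c_2^2=(c_1+c_2)^2+c_1^2s^2/(1-s^2)=b^2 .$$
Inequality (A.2) with $K=\exp(bz_\alpha-b^2/2)$ gives the bound $\Phi(b-z_\alpha)$.

*Part (ii).* Here $n\lambda/\sqrt\tau\to0$, so $P_1$ and $Q_1$ are close by Lemma A.3 (i). Since $nw\to h$, replacing $\sqrt{1-w}\,\zeta$ by $\zeta$ changes $Q_1$ by $O(\sqrt nw)\to0$ in total variation.

If $s<\infty$, let $\mathcal J=\{j:|\gamma_j-s-1/s|\le\eta_n\}$, where $\eta_n\to0$ sufficiently slowly. If $s=\infty$, let $\mathcal J$ contain all indices. The measure $\varphi_s\,d\mu_0$ has no atoms, so Lemma A.5 (ii) gives, in probability,
$$w\sum_{j\in\mathcal J}\xi_j^2\to hq,\qquad w^2\sum_{j\notin\mathcal J}\xi_j^4\to0 .$$

Multiply the coordinates $\xi_j$, $j\in\mathcal J$, by one common random sign, and each other coordinate by its own random sign. By sign symmetry, generating $y$ from the new vector leaves the law of $(G,y)$ unchanged. Reveal $\xi$ but not the signs. The likelihood ratio of $y$ is then
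$$\cosh\Big(\sqrt w\sum_{j\in\mathcal J}\xi_jy_j\Big)e^{-w\sum_{\mathcal J}\xi_j^2/2}\ \prod_{j\notin\mathcal J}\cosh(\sqrt w\,\xi_jy_j)e^{-w\xi_j^2/2}.$$
Under the null law, the last product has conditional mean one and second moment $\prod_{j\notin\mathcal J}\cosh(w\xi_j^2)\to1$. So the likelihood ratio converges in law to $\cosh(\sqrt{hq}Z)e^{-hq/2}$, where $Z\sim N(0,1)$. The limit has mean one, so the ratios are uniformly integrable. The limiting Neyman–Pearson test rejects when $|Z|>z_{\alpha/2}$, and (A.2) gives the bound $\Psi(\sqrt{hq})$. ∎

*Proof of Theorem 2.2.* Consider an arbitrary sequence of alternatives. By invariance, take $\sigma_*=1$ and $\Sigma=\mathrm{diag}(\ell,\Lambda_-)$, where $\ell=\lambda_1$. Partition $\sigma=(\sigma_1,\sigma_-^T)^T$ and $D=(D_1,D_-)$ accordingly. From $\sigma\sigma^T\le\Sigma$ we get $\|\sigma_-\|^2\le\lambda_2$. Hence
$$\sigma_1^2\ge d,\qquad\|D_-\sigma_-\|^2=O_P(N\kappa^2). \tag{A.8}$$
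The rows of $D_-\Lambda_-^{1/2}$ have covariance matrix at most $\Lambda_-^2$, and $N\kappa^2=o(\tau)$. So (A.6), which holds for any covariance matrix, gives
$$D\Omega D^T\le D\Sigma D^T\le\ell D_1D_1^T+(1+o_P(1))\tau I. \tag{A.9}$$

Let $D^0=D+\zeta\sigma^T$, with an independent $\zeta\sim N(0,I_N)$. Its rows are independent $N(0,\Sigma)$. Write its first column as $\sqrt\ell\,\xi$. Lemma A.5 applies to $D^0D^{0T}$, which differs from $DD^T$ by a matrix of rank at most two. The spectral distribution of $W_D$ therefore tends to $\mu_0$. If $\|\sigma\|^2=o(\ell)$, then $\|D\sigma\|^2=O_P(N\ell\|\sigma\|^2)$ also gives
$$\|DD^T-D^0D^{0T}\|=o_P(N\ell),\qquad\|D_1-\sqrt\ell\,\xi\|=o_P(\sqrt{N\ell}). \tag{A.10}$$

*Part (i).* Put $H=\kappa^2+d^2s^2/(1-s^2)$ and $B=\Omega^{1/2}A_1\Omega^{1/2}$. By (A.9), $\|B\|=O_P(\kappa\ell)=o_P(\kappa\sqrt\tau)$. With $\varphi=\varphi_{s_n}(W_D)$,
$$\|B\|_F^2=\kappa^2\mathrm{tr}(\Omega^2)+\frac{2\kappa d\ell}\tau\mathrm{tr}(\varphi D\Omega^2D^T)+\frac{d^2\ell^2}{\tau^2}\|\varphi^{1/2}D\Omega D^T\varphi^{1/2}\|_F^2 .$$
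The first term is $\kappa^2\tau(1+o(1))$. The second is $o_P(\kappa^2\tau)$, because $E\,\mathrm{tr}(D\Omega^2D^T)\le N(\ell^3+\kappa\tau)$. By (A.9) and (A.4), the third is at most $d^2\ell^2N\{(1-s^2)^{-1}+o_P(1)\}$. Thus
$$(1-o(1))\kappa^2\tau\le\|B\|_F^2\le(1+o_P(1))H\tau .$$

We claim that $\mu^TA_1\mu\ge nH(1-o_P(1))$. If $\|\sigma\|^2\ge H/\kappa$, which always holds when $s=0$, this follows from $A_1\ge\kappa I$. Otherwise $s>0$ and $\|\sigma\|^2=O(\kappa)=o(\ell)$. Then $D\sigma=\sigma_1\sqrt\ell\,\xi+O_P(\sqrt N\kappa)$ in norm. By (A.10), the resolvent identity and Lemma A.5 (ii), $\xi^T\varphi\xi/N\to\int\varphi_s\,d\mu_s=1/(1-s^2)$. Therefore
$$\sigma^TA_1\sigma=\kappa\|\sigma\|^2+\frac{d\sigma_1^2s^2}{1-s^2}+o_P(\kappa^2),$$
and the claim follows from (A.8).

Condition on $(y,D)$. Since $\|B\|/\|B\|_F\to0$, the variables $(e_i^TA_1e_i-\mathrm{tr}B)/(\sqrt2\|B\|_F)$, $1\le i\le m$, are i.i.d. and asymptotically standard normal. The critical value of (5) on this scale tends to $z_\alpha$. For $e_0$, there is an additional shift
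$$\frac{\mu^TA_1\mu}{\sqrt2\|B\|_F}\ge b-o_P(1)$$
and a cross term. Before standardization, the cross term has variance at most $4\|B\|\mu^TA_1\mu$. After standardization, it is therefore negligible relative to one plus the shift. This proves (i).

*Part (ii).* Put $\hat h=D^Tu/(\sqrt N\ell)$ and $V=\hat h^T\Omega\hat h$. By (A.9),
$$V\le\frac{(u^TD_1)^2}{N\ell}+s^{-2}+o_P(1)=O_P(1). \tag{A.11}$$
Subtract $n^{-1/4}\tau^{-1/2}\mathrm{tr}\,\Omega$ from all the statistics in (5). For $i\ge1$, they become $(\hat h^Te_i)^2+o_P(1)$, so the critical value is $Vz_{\alpha/2}^2+o_P(1)$. For $i=0$, the statistic is
$$(\hat h^Te_0)^2+n^{-1/4}\tau^{-1/2}\{\|\mu\|^2+O_P(\|\mu\|\sqrt\ell)\}+o_P(1).$$
This is always at least $(\hat h^Te_0)^2-o_P(1)$. If $\|\sigma\|^2\ge\ell n^{-1/8}$, it diverges because $\tau\le n\ell^2$, and the power tends to one.

Otherwise (A.10) holds. By Lemma A.5 (iii), the top eigenvalue gap of $D^0D^{0T}$ is at least a constant times $N\ell$. The Davis–Kahan inequality then gives $(u^TD_1)^2=N\ell(q+o_P(1))$. So $V\le1+o_P(1)$ by (A.11). Moreover, (A-iv) gives
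$$\frac{\kappa^2}{d\ell}\le\frac\ell d\cdot\frac{n\kappa^2}\tau\to0 .$$
Hence, by (A.8), $(\hat h^T\mu)^2\ge(ndq/\ell)(1-o_P(1))$, which is bounded away from zero. Given $(y,D)$, we have $\hat h^Te_0\sim N(\hat h^T\mu,V)$. The power is thus at least $\Psi(\sqrt{hq})-o(1)$. ∎

*Proof of Theorem 3.1.* For $n=\lfloor cC\rfloor$ with fixed $c>0$, we have $s=0$ and $b=c(z_\alpha+z_\beta)$. If $c<1$, Theorem 2.1 (i) gives $\limsup\pi_n<1-\beta$.

If $c>1$, use (5) with $A=I$. Then $B=\Omega$ satisfies $\|B\|_F^2\sim\tau$ and $\|B\|=o(\sqrt\tau)$, while $\|\mu\|^2\ge n\kappa(1-o_P(1))$. The last paragraph of the proof of Theorem 2.2 (i) gives $\liminf\pi_n\ge\Phi(b-z_\alpha)>1-\beta$. ∎

*Proof of Theorem 3.2.* Write $\ell=\lambda_k$. We have $n_0\to\infty$, $n_0\le C$ and $C_\dagger=O(C)$, and $b(n)/n$ is increasing. Along a subsequence, one of the following holds.

(a) $n_0/C$ has a positive limit. Then $C_\dagger\sim n_0$ by (A-iv).

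(b) $n_0=o(C)$. Then $C_\dagger=o(C)$, and (6) gives $n_0\sim\tau/\ell^2$.

Let $n=\lfloor(1-\epsilon)C_\dagger\rfloor$. In case (a), $s<1$ and $b\le(1-\epsilon)(z_\alpha+z_\beta)$. In case (b) with $s<1$, we have $b=0$. In case (b) with $s\ge1$,
$$n\{1-(1-\epsilon)s^{-2}+o(1)\}\le(1-\epsilon)\delta^2\ell/d .$$
Since $1-(1-\epsilon)s^{-2}\ge\max(\epsilon,q)$, it follows that $h<\infty$ and $hq\le(1-\epsilon)\delta^2$. In every case, Theorem 2.1 gives $\limsup\pi_n<1-\beta$.

Now let $k=1$ and $n=\lceil(1+\epsilon)C_\dagger\rceil$. Along a subsequence on which $C_\dagger\ell^2/\tau$ converges in $[0,\infty]$, at most one value of $\epsilon$ gives $s=1$. We avoid that value. If $s<1$, then $b\ge(1+\epsilon)(z_\alpha+z_\beta)$. If $s>1$ in case (a), then $h=\infty$ by (A-iv). If $s>1$ in case (b), then eventually $n-\tau/\ell^2\ge(1+\epsilon)\delta^2\ell/d$, so $hq>\delta^2$. In every case, Theorem 2.2 gives $\liminf\pi_n>1-\beta$. Letting $\epsilon\downarrow0$ completes the proof. ∎

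*Proof of Theorem 3.3.* The right-hand side of (7), multiplied by $C^{2/3}$, equals $c_*(\tau/\kappa^2)^{1/3}$ with $c_*=3(\delta^2/2)^{2/3}$. Let $n=\lfloor c(\tau/\kappa^2)^{1/3}\rfloor$ with $0<c<c_*$. Then $n\to\infty$ and $n=o(C)$.

If $\tau_k/\tau$ has a positive limit, then $\pi_n\to\alpha$ by Theorem 2.1 (iii). So assume (A-iii). If $s<1$, then $b=0$ and again $\pi_n\to\alpha$. If $s\ge1$, then $d\le\kappa$ gives $h\le c^{3/2}/s$. Hence
$$hq\le c^{3/2}\max_{s\ge1}(s^{-1}-s^{-3})=\frac{2c^{3/2}}{3\sqrt3}<\delta^2 .$$
Theorem 2.1 (ii) gives $\limsup\pi_n<1-\beta$. This proves (7).

For the stated spectra, $k=1$, $\tau\sim p$, $d\sim\kappa$, and (A-i) to (A-iv) hold. Also $\tau/\lambda_1^2=o(C)$. Theorem 3.2 gives
$$n_*\sim p/\lambda_1^2+\delta^2\lambda_1/\kappa=c_*(p/\kappa^2)^{1/3}.\qquad ∎$$

*Proof of Proposition 3.1.* Choose $\eta>0$ with $c(1+\eta)<1$. Put $n=\lfloor cC\rfloor$ and $\kappa'=(1+\eta)\kappa$. Draw $\sigma\sim N(0,\kappa'\Sigma^2/\tau)$, and let $x_j=x_j^0+\sigma y_j$, where $(x_j^0,y_j)$ follows $P_0$. By (A-i), $\|\sigma\|^2/\kappa'\to1$ in probability. Also $\Sigma'=\Sigma+\sigma\sigma^T$ and $\kappa=o(\mathrm{tr}\Sigma)$. So the prior concentrates on alternatives covered by the power guarantee.

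Given $y$, the mixture changes the first $n$ observations only through $X^Ty/\|y\|$. The $i$th principal variance of this vector is multiplied by $1+t_i$, where $t_i=\kappa'\|y\|^2\lambda_i/\tau$. In probability, $\max t_i\to0$ and $\sum t_i^2/2\to b^2$, with $b=c(1+\eta)(z_\alpha+z_\beta)$. The log likelihood ratio therefore tends to $N(-b^2/2,b^2)$ under $P_0$, and the mixture is contiguous to $P_0$.

Suppose that $P_0(N'\le n)\to1$ along a subsequence. The same then holds under the mixture. The test truncated at $n$ has asymptotic size at most $\alpha$ and power at least $1-\beta$. This contradicts the Neyman–Pearson bound $\Phi(b-z_\alpha)<1-\beta$. ∎

## References

[1] M. Aoshima, K. Yata, Two-sample tests for high-dimension, strongly spiked eigenvalue models, Statist. Sinica 28 (2018) 43–62.

[2] Z.D. Bai, Y.Q. Yin, Convergence to the semicircle law, Ann. Probab. 16 (1988) 863–875.

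[3] J. Baik, G. Ben Arous, S. Péché, Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices, Ann. Probab. 33 (2005) 1643–1697.

[4] F. Benaych-Georges, R.R. Nadakuditi, The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices, Adv. Math. 227 (2011) 494–521.

[5] M. Brennan, G. Bresler, B. Huang, Threshold for detecting high dimensional geometry in anisotropic random geometric graphs, arXiv:2206.14896.

[6] Yu.I. Ingster, I.A. Suslina, Nonparametric Goodness-of-Fit Testing Under Gaussian Models, Springer, New York, 2003.

[7] Yu.I. Ingster, A.B. Tsybakov, N. Verzelen, Detection boundary in sparse regression, Electron. J. Stat. 4 (2010) 1476–1526.

[8] J.T. Kent, A.M. Ganeiber, K.V. Mardia, A new unified approach for the simulation of a wide class of directional distributions, J. Comput. Graph. Statist. 27 (2018) 291–301.

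[9] B. Laurent, J.-M. Loubes, C. Marteau, Non asymptotic minimax rates of testing in signal detection with heterogeneous variances, Electron. J. Stat. 6 (2012) 91–122.

[10] I. Nourdin, G. Peccati, Stein's method on Wiener chaos, Probab. Theory Related Fields 145 (2009) 75–118.

[11] A. Onatski, M.J. Moreira, M. Hallin, Asymptotic power of sphericity tests for high-dimensional data, Ann. Statist. 41 (2013) 1204–1231.

[12] A. Perry, A.S. Wein, A.S. Bandeira, A. Moitra, Optimality and sub-optimality of PCA I: Spiked random matrix models, Ann. Statist. 46 (2018) 2416–2451.

[13] A. Ramdas, D. Isenberg, A. Singh, L. Wasserman, Minimax lower bounds for linear independence testing, arXiv:1601.06259.

[14] N. Verzelen, F. Villers, Goodness-of-fit tests for high-dimensional Gaussian linear models, Ann. Statist. 38 (2010) 704–752.

[15] L. Wang, D. Paul, Limiting spectral distribution of renormalized separable sample covariance matrices when $p/n\to0$, J. Multivariate Anal. 126 (2014) 25–52.

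[16] P. Wang, When does covariance adjustment cost power in high-dimensional two-sample mean tests?, arXiv:2612.45183.

[17] K. Yata, M. Aoshima, Correlation tests for high-dimensional data using extended cross-data-matrix methodology, J. Multivariate Anal. 117 (2013) 313–331.

[18] K. Yata, M. Aoshima, High-dimensional inference on covariance structures via the extended cross-data-matrix methodology, J. Multivariate Anal. 151 (2016) 151–166.
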